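# Data Rates in the Dust: Linear Plants with a Prescribed Finite Input Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-rate theorem identifies the least information rate that keeps an unstable linear plant bounded with its rate of volume expansion. We test it for noise-free discrete-time plants with an expanding matrix $A$ and a prescribed finite input alphabet. The initial set is assumed to have nonempty interior and to be confinable under full information. The theorem fails in this setting. For one fixed planar matrix, suitable alphabets make the least rate on every small neighborhood of an equilibrium arbitrarily large, while the ordinary invariance entropy remains $\log|\det A|$. We then bound the excess rate, for every expanding matrix and every alphabet, by counting exact coincidences of input sums modulo subspaces invariant under a power of $A$. Consequently the data-rate theorem, and Kawan's equality of strict and ordinary entropy relative to the viability kernel, hold for all scalar plants, for all planar irrational rotation-dilations, and, given the alphabet, for almost every $A$. The first two classes are exactly the expanding matrices for which these statements hold for all powers and all alphabets. No separation or Diophantine hypothesis is needed.

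## 1. Introduction

*Does a plant need more information when its actuator has only finitely many positions?* Let $\chi$ be the sum of the logarithms of the moduli of the unstable eigenvalues of a stabilizable linear plant. The data-rate theorem says that the plant can be kept bounded over a digital channel at any rate above $\chi$, and at no rate below it [9, 13, 15]. Necessity is a volume count. Sufficiency uses the designer's freedom to choose the input values. When these values are assigned in advance, as in [11], some states cannot be kept bounded at all, and one must ask what the remaining states cost.

Invariance entropy, introduced by Colonius and Kawan [1] after the feedback entropy of [9], expresses this cost by counting open-loop controls. Its strict version requires trajectories to stay in a target set. Its ordinary version allows a small tolerance, and equals $\chi$ for linear plants with initial sets of positive volume [1, 7]. Kawan asked whether the two agree whenever the strict one is finite [6, Open Question 2.1.15].

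Yao [16] recently gave a counterexample. There, a Cantor set of initial states stores infinite instructions, and a thin target forces the control to reproduce them. Yao asked for sharp hypotheses that restore the equality. Since the initial set and the target in [16] both have empty interior, that example also leaves open whether the phenomenon affects the basic task of keeping a ball of states bounded. We address two questions for expanding linear plants with finite alphabets:

- If a ball of initial states can be kept bounded under full information, can this be done at every rate above $\chi$?
- If not, which plants and alphabets need more?

*The first answer is negative, already in the plane, and the excess can be arbitrarily large for a fixed matrix.* This is Theorem 3.1, which applies whenever the matrix has a proper nonzero invariant subspace with a strongly expanding quotient. No target set is imposed. The states responsible for the excess lie inside every neighborhood of an equilibrium, surrounded by other states that can be kept bounded.

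*The excess always has an algebraic cause.* By Theorem 3.2, it requires exponentially many input words whose effects differ, but agree exactly modulo a proper subspace invariant under a power of the matrix. Approximate coincidences, however close, cost nothing. Theorem 3.3 deduces that the data-rate theorem holds for almost every matrix once the alphabet is given. It also determines the matrices for which the theorem holds for all powers and all alphabets.

## 2. Kawan's question for finite alphabets

Throughout, $\log$ is the natural logarithm, $U\subset\mathbb R^d$ is finite and nonempty, and $A$ is *expanding*, meaning that all its eigenvalues have modulus greater than one. The plant is
$$
x_{t+1}=Ax_t-u_t,\qquad u_t\in U. \tag{2.1}
$$
Any input matrix is absorbed into $U$. Put $\chi=\log|\det A|$ and
$$
\pi(\omega)=\sum_{j\ge1}A^{-j}\omega_j,\qquad V=\pi(U^{\mathbb N}),\qquad 
\mathcal S_n=\Big\{\sum_{j=1}^nA^{-j}\omega_j:\omega_j\in U\Big\}.
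$$
We call the elements of $\mathcal S_n$ the *sums* of the words of length $n$. The inputs $u_t=\omega_{t+1}$ give a bounded trajectory exactly when $x_0=\pi(\omega)$. In that case $x_t=\pi(\sigma^t\omega)$, where $\sigma$ is the shift. Thus the compact set $V$, the *viability kernel*, consists of the states that can be kept bounded, and $A^{-1}(V+U)=V$. We call $K\subseteq V$ *solid* if it is compact and has nonempty interior.

Let $r^*_{\rm inv}(T,K,Q)$ be the least number of words in $U^T$ such that every state of $K$ is kept in $Q$ up to time $T$ by one of them. The strict and ordinary invariance entropies are
$$
h^*_{\rm inv}(K,Q)=\limsup_{T\to\infty}\frac1T\log r^*_{\rm inv}(T,K,Q),\qquad
h_{\rm inv}(K,Q)=\lim_{\varepsilon\downarrow0}h^*_{\rm inv}(K,N_\varepsilon(Q)),
$$
where $N_\varepsilon(Q)$ is the $\varepsilon$-neighborhood of $Q$.

A *coder-controller* sends at time $t$ a symbol from a finite set $S_t$, chosen as a function of $x_0,\dots,x_t$. It selects $u_t\in U$ from the symbols sent so far. Its rate is $\liminf_T T^{-1}\sum_{t<T}\log|S_t|$. Let $R(K)$ be the infimum of the rates of coder-controllers that keep every trajectory from $K$ bounded. All our results also hold if the rate is defined by a limit superior.

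For solid $K$,
$$
h_{\rm inv}(K,V)=\chi\le\liminf_{T\to\infty}\frac1T\log r^*_{\rm inv}(T,K,V)\le R(K)\le h^*_{\rm inv}(V,V)\le\log|U|. \tag{2.2}
$$
Indeed, one word keeps at most a translate of $A^{-T}Q$ in $Q$, which gives both lower bounds by $\chi$. A successful coder-controller keeps the state in $V$ and generates at most $\prod_{t<T}|S_t|$ words. Conversely, a family of words that keeps $V$ in $V$ can be reused every $T$ steps. Finally, take a norm in which $A^{-1}$ contracts. The sets $\mathcal S_T$ are uniformly bounded, so by volume
$$
\mathcal S_T\text{ has an }\varepsilon\text{-net of }O_\varepsilon(e^{\chi T})\text{ sums for the norm }|A^T\cdot|. \tag{2.3}
$$
Replacing a viable word by a nearby one from this net puts $x_T$ within $\varepsilon$ of $V$. All earlier states are then within $\varepsilon$ of $V$ as well. Hence $h_{\rm inv}(K,V)\le\chi$.

We say that $(A,U)$ *obeys the data-rate theorem* if
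$$
R(K)=h^*_{\rm inv}(K,V)=\chi\qquad\text{for every solid }K\subseteq V. \tag{2.4}
$$
The strict entropy is automatically finite here, so (2.4) includes Kawan's equality for these pairs.

## 3. Main Construction and Mechanism

This section describes the counterexample and the obstruction that it reveals. The proofs are in Section 4.

Let $Z$ be an $A$-invariant subspace with $0\ne Z\ne\mathbb R^d$. In coordinates $(z,y)\in\mathbb R^m\times Z$, write
$$
A(z,y)=(Bz,\;B'z+A_Zy).
$$
We use the maximum norm on $\mathbb R^m$ and assume
$$
\|B^{-1}\|\le10^{-3}. \tag{3.1}
$$
An input will be a pair $(a,c)$. We call $a\in\mathbb R^m$ its *letter* and $c\in Z$ its *correction*.

### 3.1. Gates

One letter, the *gate letter*, will be available only with the correction $0$. During a run of gate letters the coordinate $y$ is uncontrolled. It must therefore be placed very accurately before the run begins, and all the information needed for the run must be sent in advance.

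A rich set of corrections makes this possible after a comparatively short preparation. Choose a Euclidean norm on $Z$, scaled so that
$$
\sum_{j\ge0}|A_Z^{-j-1}B'z_j|\le\tfrac12\qquad\text{whenever all }|z_j|\le37. \tag{3.2}
$$
Fix an integer $\rho\ge2$. Lemma 4.1 gives a finite set $D\subset Z$ containing $0$, and an integer $k_0$, with the following property for the system $y\mapsto A_Zy-c$, $c\in D$.

**(F)** Every point of the unit ball can be kept in the unit ball. For $n=\rho^k$ with $k\ge k_0$, it can also be steered in $n$ steps to a point of norm at most $\|A_Z\|^{-\rho^2n}$.

So $n$ steps of preparation suffice for $\rho^2n$ gate letters. We must make long runs unavoidable for some states, without forcing on any nearby state a run that is too long.

### 3.2. Frozen Schedules

Following the frozen code of [16], we store infinite instructions in real numbers. Here they become part of the alphabet. Define two sequences $(p_i^\pm)_{i\ge0}$ by
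$$
p_i^\pm=\begin{cases}35,&2\rho^k\le i<\rho^{k+2}\text{ for some }k\ge k_0\text{ with }(-1)^k=\pm1,\\ 25,&\text{otherwise.}\end{cases}
$$
Each run of the value $35$ is preceded by the preparation block $[\rho^k,2\rho^k)$, on which the value is $25$. Let $\mathbf e$ be the first basis vector of $\mathbb R^m$. Omitting the sign, put
$$
\theta_i=p_i\mathbf e+\sum_{j\ge1}(p_{i+j}-p_{i+j-1})B^{-j}\mathbf e .
$$
Then
$$
|\theta_i-p_i\mathbf e|\le0.011,\qquad \theta_{i+1}=B\theta_i-p_i(B\mathbf e-\mathbf e). \tag{3.3}
$$
A trajectory that starts very near $\theta_0$ has to follow the schedule for a long time. Two staggered schedules will make the cost visible at all large times.

### 3.3. The Detour

Let $\mathbb L=10\mathbb Z^m$ and $I=[-9,9]^m$. The letters are as follows, with $p\in\{25,35\}$.

| Family | Letters $a$ | Intended step $z\mapsto Bz-a$ |
|---|---|---|
| hub | $a\in\mathbb L\setminus\{\pm100\mathbf e\}$ within distance $9$ of $BI$ | from $I$ to $I$ |
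| entry | $\pm100\mathbf e-15\mathbf e$ and $\pm100\mathbf e-\theta_0^\pm$ | if $Bz=\pm100\mathbf e+v$, to $15\mathbf e+v$ or $\theta^\pm_0+v$ |
| waiting | $15(B\mathbf e-\mathbf e)$ | $15\mathbf e+v\mapsto15\mathbf e+Bv$ |
| return | $15B\mathbf e+l$, with $l\in\mathbb L\setminus\{0,30\mathbf e\}$ within distance $9$ of $B[-1,1]^m$ | $15\mathbf e+v\mapsto Bv-l$ |
| reading | $p(B\mathbf e-\mathbf e)$ | $\theta_i+v\mapsto\theta_{i+1}+Bv$ if $p=p_i$ |
| exit | $p(B\mathbf e-\mathbf e)+60\mathbf e$ | $\theta_i+v\mapsto\theta_{i+1}+Bv-60\mathbf e$ if $p=p_i$ |

The gate letter is the reading letter with $p=35$. The alphabet $U$ consists of the pair (gate letter, $0$) and all pairs $(a,c)$ with $a$ any other letter and $c\in D$.

The hub letters serve all of $I$ except two small windows. A state in a window may enter a schedule, or take a detour through $15\mathbf e$. The detour fails when some $B^Mv$ comes too close to $30\mathbf e$. The exit letters are placed so that these states can follow the schedule and leave it after $M$ steps. Together the two routes cover each window. However, for the offsets $v=30B^{-M}\mathbf e$ only the schedule is available.

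**Theorem 3.1 (Failure of the data-rate theorem).** *Let $A$ be expanding, with an invariant subspace $0\ne Z\ne\mathbb R^d$ whose quotient map satisfies (3.1) in some basis. For every $R_0>0$ there is a finite alphabet $U\ni0$ such that $0\in\operatorname{int}V$, and every compact neighborhood $K\subseteq V$ of $0$ satisfies*
$$
R_0\le R(K)<\infty,\qquad R_0\le h^*_{\rm inv}(K,V)<\infty,\qquad h_{\rm inv}(K,V)=\chi .
$$
*This applies, for example, to $A=\operatorname{diag}(1000,2)$.*

### 3.4. Hidden Directions

In the construction, many words have the same effect on $z$ and different effects on $y$. We now show that some coincidence of this kind is necessary.

Call a subspace $Z$ *periodic* if $A^NZ=Z$ for some $N\ge1$. For such a subspace put
$$
\chi(Z)=\frac1N\log\big|\det(A^N|_Z)\big|,\qquad
\kappa(Z)=\limsup_{n\to\infty}\frac1n\log\max_{x}\big|\mathcal S_n\cap(x+Z)\big| .
$$
Here $\kappa$ counts distinct sums, not words, and $\chi(0)=\kappa(0)=0$.

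The mechanism is as follows. States well inside $V$ cost only $\chi$, so any excess must be carried by trajectories on $\partial V$. If these carry too much entropy, their distribution is almost invariant under a small translation. This produces a whole line that avoids $\operatorname{int}V$. Unless the excess disappears in the quotient by that line, the argument repeats and produces a plane, and so on. It cannot reach dimension $d$, because $V$ has interior.

**Theorem 3.2 (Bound on the excess rate).** *Let $A$ be expanding, $U$ finite, and $K\subseteq V$ solid. Then $R(K)$ and $h^*_{\rm inv}(K,V)$ both lie in $[\chi,\beta]$, where*
$$
\beta=\chi+\sup\{\kappa(Z)-\chi(Z):Z\ne\mathbb R^d\text{ periodic}\}.
$$
*In particular, $(A,U)$ obeys the data-rate theorem if $\kappa(Z)\le\chi(Z)$ for every proper periodic subspace $Z$.*

**Theorem 3.3 (Dichotomy and generic validity).**

1. *For an expanding matrix $A$, the pair $(A^N,U)$ obeys the data-rate theorem for all $N\ge1$ and all finite $U$ if and only if either $d=1$, or $d=2$ and the eigenvalues are $re^{\pm i\alpha}$ with $\alpha$ an irrational multiple of $\pi$.*
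2. *For each finite $U\subset\mathbb R^d$, the pair $(A,U)$ obeys the data-rate theorem for all expanding $A$ outside a countable union of proper algebraic subsets, hence for almost every expanding $A$.*

## 4. Verification of Facts

### 4.1. Fine Steering

**Lemma 4.1.** *Let $A_Z$ be expanding on a Euclidean space $Z$, and let $0<\varepsilon<1$. There is a finite set $D_1\ni0$ such that, for all large $n$, every point of the unit ball lies within $\varepsilon^n$ of some $\sum_{j<n}A_Z^jc_j$ with $c_j\in D_1$.*

*Proof.* Let $d'=\dim Z$. Choose $q$ with $\|A_Z^{-q}\|\le1/3$, and put $n'=\lfloor n/q\rfloor$. Let
$$
P=\sum_{j<n'}\epsilon_jA_Z^{qj},
$$
where the $\epsilon_j$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Take independent copies $P_1,\dots,P_r$ and vectors $g_1,\dots,g_r\in Z$. The values of $S=\sum_iP_ig_i$ have the required form for $D_1=\sum_i\{-g_i,0,g_i\}$. The characteristic function $\psi_n$ of $S$ is a product of squared cosines, so $\psi_n\ge0$.

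Now let the $g_i$ be independent standard Gaussian vectors. Then
$$
\mathbb E_g\psi_n(\xi)=\big(\mathbb E\,e^{-|P^\top\xi|^2/2}\big)^r .
$$
The last nonzero coefficient of $P$ has index $j$ with probability $2^{j-n'}$, and in that case $|P^\top\xi|\ge3^j|\xi|/2$. Also $P=0$ with probability $2^{-n'}$. Hence $\mathbb E_g\psi_n(\xi)\le(C2^{-n'})^r$ for $|\xi|\ge1$.

Take a smooth even function $\phi$ supported in the unit ball, with $\hat\phi\ge0$ and $\hat\phi(0)=1$. For fixed $g$ and $|y|\le1$, the mean of $\phi((S-y)/\varepsilon^n)$ is a positive multiple of
$$
\int\psi_n(\xi)\,\hat\phi(\varepsilon^n\xi)\cos(\xi\cdot y)\,d\xi .
$$
On $|\xi|\le1$ the integrand is nonnegative. Since $|S|\le C(g)\|A_Z\|^n$, this region contributes at least $c(g)\|A_Z\|^{-nd'}$. The remainder is bounded, uniformly in $y$, by
$$
E_n=\int_{|\xi|>1}\psi_n(\xi)\hat\phi(\varepsilon^n\xi)\,d\xi,\qquad
\mathbb E_gE_n\le C'(C2^{-n'})^r\varepsilon^{-nd'} .
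$$
For large $r$, the series $\sum_n\|A_Z\|^{nd'}E_n$ has finite mean. Fix $g$ for which it converges. The integral is then positive for all large $n$ and all $|y|\le1$. So some value of $S$ lies within $\varepsilon^n$ of $y$. ∎

By compactness, some finite set $D_0\ni0$ of corrections keeps the unit ball invariant. By linearity, $D=D_0+D_1$ has property (F) when $\varepsilon=\|A_Z\|^{-\rho^2}$.

### 4.2. Viable and Forced Routes

In this subsection $U$ is the alphabet of Section 3.3.

**Proposition 4.2 (A neighborhood is viable).** *The set $I\times\{|y|\le\frac12\}$ is contained in $V$.*

*Proof.* If the nearest point of $\mathbb L$ to $x$ is at distance at least $1$, then one of its neighbors along a coordinate axis is within $9$ of $x$. Hence a hub letter maps $z\in I$ into $I$, unless $Bz=\pm100\mathbf e+v$ with $|v|<1$. In that case there are two possibilities.

Suppose that $|B^Mv-30\mathbf e|\ge1$ for all $M\ge1$. Enter at $15\mathbf e+v$, and wait as long as the next offset $B^iv$ has norm less than $1$. When this first fails, the lattice observation gives a return letter leading into $I$.

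Otherwise $|B^Mv-30\mathbf e|<1$ for some $M\ge1$, so $|B^iv|\le0.031$ for $0\le i<M$. Enter at $\theta_0+v$, read $p_0,\dots,p_{M-2}$, and exit with $p_{M-1}$. By (3.3), the resulting state $\theta_M+B^Mv-60\mathbf e$ lies in $I$.

Repeating this gives, for each $z_0\in I$, a route with $|z_t|\le37$ for all $t$. Along it put
$$
\tilde y_t=y_t+\sum_{j\ge0}A_Z^{-j-1}B'z_{t+j}.
$$
Then $\tilde y_{t+1}=A_Z\tilde y_t-c_t$, and $|\tilde y_t-y_t|\le\frac12$ by (3.2). In particular $|\tilde y_0|\le1$.

On each preparation block that the route reads completely, use the second part of (F). The following run of gate letters then leaves $\tilde y$ in the unit ball. At all other times use the first part of (F). Inside preparation blocks, $\tilde y$ is uniformly bounded by the backward recursion $\tilde y_t=A_Z^{-1}(\tilde y_{t+1}+c_t)$. So the whole trajectory is bounded. ∎

**Proposition 4.3 (The schedule is forced).** *Let $n_0\ge1$, $M\ge2$, $v=30B^{-M}\mathbf e$, and $z_0=B^{-n_0}(\pm100\mathbf e+v)$. Every bounded trajectory from $z_0$ uses the reading letter with parameter $p_i^\pm$ at time $n_0+i$, for $0\le i\le M-2$.*

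*Proof.* Every letter satisfies $|B^{-1}a|\le36$. On a bounded trajectory we therefore have $|z_t|\le37$ and $|z_t-B^{-1}a_t|\le0.037$. It follows that:

- hub and entry letters are used only where $|z|\le9.1$;
- waiting and return letters are used only where $|z-15\mathbf e|\le1.1$;
- reading and exit letters with parameter $p$ are used only where $|z-p\mathbf e|\le0.1$.

These four balls are disjoint, and the trajectory stays in their union $\Gamma$. No point of $\Gamma$ is within $0.2$ of $\mathbb L\setminus\{0\}$.

Before time $n_0-1$ we have, inductively, $|Bz_t|\le0.101$. A nonzero hub letter leads within $0.2$ of $\mathbb L\setminus\{0\}$, and an entry letter leads to norm greater than $37$. So the letter $0$ is forced.

At time $n_0-1$ we have $Bz_t=\pm100\mathbf e+v$. All hub letters, and the entry letters of the opposite sign, lead outside $\Gamma$. The next state is thus $15\mathbf e+v$ or $\theta_0^\pm+v$.

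In the first case, as long as the next offset $B^iv$ has $i<M$, its norm is at most $0.03$. Return letters then lead outside $\Gamma$, so waiting is forced. When the next offset is $B^Mv=30\mathbf e$, waiting leads to $45\mathbf e$ and returning leads into $\mathbb L\setminus\{0\}$. Both are outside $\Gamma$, so this case is impossible.

In the second case, at $\theta_i+B^iv$ with $i\le M-2$, only the two letters with parameter $p_i$ can be used. The exit letter makes the first coordinate less than $-24$, which is outside $\Gamma$. So reading is forced. ∎

### 4.3. Boundary Words

In Subsections 4.3–4.7, $A$ is any expanding matrix and $U$ is any finite alphabet with $\operatorname{int}V\ne\emptyset$.

The real Jordan decomposition gives commuting factors $A=A_eA_p$, where $A_p$ has positive eigenvalues and the powers of $A_e$ have as closure a compact abelian group $G$. Its identity component $G_0$ is a torus, possibly trivial, of finite index $N$. Choose a $G$-invariant Euclidean norm with
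$$
\lambda|x|\le|Ax|\le\Lambda|x|,\qquad\lambda>1 .
$$
For example, take $|x|^2=\sum_{j\ge0}|A^{-j}x|_0^2$ for any $G$-invariant Euclidean norm $|\cdot|_0$.

Let $F=\mathbb R^d\setminus\operatorname{int}V$. For a subspace $W$, let $F_W=\{x:x+W\subseteq F\}$. Since $A^{-1}(\operatorname{int}V+u)\subseteq\operatorname{int}V$,
$$
AF_W-u\subseteq F_{AW}\qquad(u\in U). \tag{4.1}
$$

Order $U$. Call a word *reduced* if it is lexicographically least among the words of the same length and sum. Distinct reduced words of the same length have distinct sums. Let $\Sigma$ be the subshift of sequences all of whose subwords are reduced. The least element of the compact set $\pi^{-1}(x)$ lies in $\Sigma$, so $\pi(\Sigma)=V$.

For $0\le m\le d$ put
$$
\Omega_m=\{(W,\omega):\dim W=m,\ \omega\in\Sigma,\ \pi(\omega)\in F_W\}.
$$
This set is compact. By (4.1), the map $\tau(W,\omega)=(AW,\sigma\omega)$ sends it into itself. Its projection $\Sigma_m\subseteq\Sigma$ is therefore a subshift. Note that $\Sigma_0$ codes $\partial V$ and that $\Sigma_d=\emptyset$.

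**Proposition 4.4 (Reduction to the boundary).** $h^*_{\rm inv}(V,V)\le\max\{\chi,h_{\rm top}(\Sigma_0)\}$.

*Proof.* Let $\mathcal L_M$ be the set of words of length $M$ in $\Sigma_0$. By compactness there is $\eta>0$ such that every $\omega\in\Sigma$ with $\operatorname{dist}(\pi(\omega),F)\le\eta$ begins with a word of $\mathcal L_M$.

Given $x\in V$ and $T$, let $j\le T$ be the largest time at which *some* word brings $x$ to distance greater than $\eta$ from $F$. Put $j=0$ if there is no such time. By (2.3), one of $O(e^{\chi j})$ words, fixed independently of $x$, brings $x$ into $V$ at time $j$. The earlier states then lie in $V$ too.

Continue with a sequence in $\Sigma$ that codes the state reached. By maximality of $j$, the states at times $j+1,\dots,T$ are within $\eta$ of $F$. From time $j+1$ on, the inputs therefore split into words of $\mathcal L_M$, the last possibly truncated. Hence
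$$
r^*_{\rm inv}(T,V,V)\le C_M\sum_{j=0}^Te^{\chi j}|\mathcal L_M|^{(T-j)/M}.
$$
Let $T\to\infty$ and then $M\to\infty$. ∎

### 4.4. Random Grids

For a proper subspace $W$ and $j\in\mathbb Z$, define a Euclidean norm on $\mathbb R^d/W$ by
$$
\|x\|_j=\operatorname{dist}(A^jx,A^jW).
$$
Then $\lambda\|x\|_j\le\|x\|_{j+1}\le\Lambda\|x\|_j$. The *level* $\ell_W(x)$ is the least $j$ with $\|x\|_j>1$, and is $\infty$ for $x\in W$.

For each $j$, take a grid of unit cubes for $\|\cdot\|_j$ and translate it uniformly at random. The translations are independent of each other and of everything else. The $j$-th grid separates $x$ from $y$ with probability at most $\sqrt d\,\|x-y\|_j$.

For a finitely valued random point $Y\in\mathbb R^d/W$, let $Y_j$ be the list of the cubes containing $Y$ in all grids $i\le j$. *All entropies $H$, mutual informations $I$ and conditional laws below are taken given the grid translations.*

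**Lemma 4.5.** *The following hold with constants independent of $W$, $Y$ and $j$.*

1. *If a random variable $\Xi$ locates $Y$ to within $O(1)$ in $\|\cdot\|_j$, then $H(Y_j\mid\Xi)=O(1)$.*
2. *Let $Y'$ be a conditionally independent copy of $Y$ given $Y_{j-1}$. Then $\|Y-Y'\|_j\le\Lambda\sqrt d$, and $H(Y_j\mid Y_{j-1})\le C(\mathbb E\|Y-Y'\|_j)^{1/2}$.*

*Proof.* (1) Given $\Xi$, there are $O(1)$ possibilities for the cube of $Y$ in grid $j$. For $i<j$, grid $i$ cuts this cube with probability $O(\lambda^{i-j})$, and then into $O(1)$ pieces. Sum over $i$.

(2) The two points share a cube of grid $j-1$, which gives the first bound. That cube meets $O(1)$ cubes of grid $j$. If two independent samples from a law on $O(1)$ points differ with probability $p$, its largest atom has mass at least $1-p$, so its entropy is $O(\sqrt p)$. The pair $(Y,Y')$ is independent of grid $j$. The separation bound and Jensen's inequality finish the proof. ∎

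Fix an integer $s$ with $\Lambda\sqrt d\sum_{i\ge s}\lambda^{-i}\le\frac12$. Two points whose difference has level $j$ are always separated by grid $j+s$. With probability at least $\frac12$, no grid $i\le j-s$ separates them. Also, $\|x\|_j\le\Lambda\sqrt d$ implies $\ell_W(x)>j-s$.

### 4.5. A Band of Scales

Distinct sums may be arbitrarily close. The next lemma shows that their entropy nevertheless cannot be spread thinly over very many scales. It uses the pair capacity of [10], and the idea from that paper of comparing it with the size of sumsets.

**Lemma 4.6.** *Let $Z$ be a proper subspace with $A^NZ=Z$, and let $\gamma>0$. There is $c>0$ such that the following holds for all large $n$. If $Y$ is a random element of $\mathcal S_n$ modulo $Z$ and $H(Y\mid Y_n)\ge\gamma n$, then*
$$
H(Y_{b+2Nn}\mid Y_b)\ge cn\qquad\text{for some integer }b\ge n .
$$

*Proof.* For a finitely valued $Y$, let $w_Y(j)$ be the maximum of $\mathbb P(\ell_Z(Y-Y')=j)$ over exchangeable pairs $(Y,Y')$ with the given marginal. We need three properties of this quantity.

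First, condition on an optimal unordered pair, chosen independently of the grids. The choice of $s$ gives
$$
H(Y_{j+s}\mid Y_{j-s})\ge\tfrac{\log2}{2}\,w_Y(j),\qquad\text{hence}\qquad\sum_jw_Y(j)\le CH(Y). \tag{4.2}
$$

Second, the pair in Lemma 4.5(2) is exchangeable, so $\mathbb E\|Y-Y'\|_j\le C\sum_{i>j-s}\lambda^{j-i}w_Y(i)$. Taking square roots and summing over $j>n$ gives
$$
H(Y\mid Y_n)\le C\sum_{i>n-s}\sqrt{w_Y(i)} . \tag{4.3}
$$

Third, a sum $S$ of independent variables $Y^{(i)}$ satisfies $1-w_S(j)\le\prod_i(1-w_{Y^{(i)}}(j))$. To see this, take independent optimal pairs and swap only the first pair whose difference has level $j$.

Now let $J_p=\{j:w_Y(j)\ge p\}$ for $0<p\le1$, and take shifts $t_1,\dots,t_r\in\{0,N,\dots,(n-1)N\}$. For each $i$ take $\lceil1/p\rceil$ copies of $A^{-t_i}Y$, all independent, and let $S$ be their total sum. The map $A^{-t_i}$ acts on $\mathbb R^d/Z$ and raises levels by $t_i$. Hence $w_S\ge\frac12$ on every $J_p+t_i$.

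On the other hand, $S$ is a combination of the vectors $A^{-j}u$, with $1\le j\le(N+1)n$ and $u\in U$, with integer coefficients between $0$ and $r\lceil1/p\rceil$. So $H(S)\le Cn\log(3r/p)$, and (4.2) yields
$$
\Big|\bigcup_{i\le r}(J_p+t_i)\Big|\le C_1n\log(3r/p). \tag{4.4}
$$

Apply (4.4) with $r=1$ and dyadic values of $p$. For a small fixed $\delta$, the levels with $w_Y<\delta$ contribute at most $\gamma n/2$ to the right side of (4.3). Therefore $J=J_\delta\cap(n+s,\infty)$ has at least $c_1n$ elements for large $n$.

Fix $r$ with $rc_1/2>C_1\log(3r/\delta)$. Suppose that every interval of $Nn$ integers contains at most $n/r$ elements of $J$. For independent uniform shifts, two of the sets $J+t_i$ then share at most $|J|/r$ elements on average. Their union has mean size at least $r|J|/2$, contradicting (4.4). So some such interval contains more than $n/r$ elements of $J$. Sum the first inequality in (4.2) over these elements, and let $b$ be the smallest of them minus $s$. ∎

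### 4.6. Rotating Subspaces

Let $m<d$, and let $\nu$ be an ergodic measure of entropy $h$ on $\Sigma_m$. Lift it to an ergodic $\tau$-invariant measure $\hat\nu$ on the compact extension $\Omega_m$. Let $(W,\omega)$ have law $\hat\nu$, and put
$$
Z=\bigcap_{g\in G_0}gW\subseteq W .
$$

**Lemma 4.7.** *The map $W\mapsto AW$ is an isometry on the support of the law of $W$. The subspace $Z$ satisfies $A^NZ=Z$, and each of its values has probability at least $1/N$. Moreover, there is an integer $q$ such that, with probability tending to one as $n\to\infty$,*
$$
\ell_W(x)\le\ell_Z(x)+qn\qquad\text{for all }x\in\mathcal S_n-\mathcal S_n. \tag{4.5}
$$

*Proof.* For any subspace $W$, the sequence $A_p^jW$ converges to a subspace fixed by $A_p$. This follows by taking the leading term of its Plücker vector, since all eigenvalues are positive. The factor $A_e$ acts isometrically and preserves the set of such fixed subspaces. By Poincaré recurrence, $A_pW=W$ almost surely.

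So $A$ acts as $A_e$, and by ergodicity the law of $W$ is the Haar measure on one $G$-orbit. The statements about $Z$ follow, because $A_e^N\in G_0$ and $Z$ depends only on the $G_0$-orbit of $W$.

If $G_0$ is trivial, then $W=Z$ and (4.5) holds. Otherwise, $f(g)=\operatorname{dist}(x,gW)^2$ is a trigonometric polynomial on $G_0$ with frequencies in a fixed finite set. Its mean is a quadratic form in $x$ with kernel $Z$, so it is at least $c\operatorname{dist}(x,Z)^2$.

Choose a circle subgroup on which none of the nonzero frequencies is trivial. On each of its cosets, $f$ is a one-variable trigonometric polynomial of bounded degree with the same mean. Factoring this polynomial bounds the measure of its sublevel sets, and gives $C,\alpha>0$ with
$$
\mathbb P\big(\operatorname{dist}(x,W)<\varepsilon\operatorname{dist}(x,Z)\big)\le C\varepsilon^\alpha\qquad\text{for all }x\text{ and }\varepsilon>0 .
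$$
By invariance, the same bound holds with $(x,W,Z)$ replaced by $(A^jx,A^jW,A^jZ)$. Take $\varepsilon=\lambda^{-qn}$. Use a union bound over the at most $|U|^{2n}$ differences $x$ and the at most $N$ finite values $j$ of $\ell_Z(x)$. For large $q$ this proves (4.5). ∎

Write $\omega_1^n=(\omega_1,\dots,\omega_n)$. Modulo $W$, put
$$
\Pi=\pi(\omega),\qquad Y=\sum_{j\le n}A^{-j}\omega_j,\qquad X=\Pi-Y .
$$
The grids on $\mathbb R^d/W$ are chosen measurably in $W$. The second estimate below adapts the projection-entropy argument of Feng and Hu [3].

**Lemma 4.8.** *As $n\to\infty$,*
$$
I(\omega_1^n;\,W,\omega_{>n})=o(n),\qquad I(Y;\Pi\mid W,Y_n)=o(n).
$$

*Proof.* By Lemma 4.7, $W$ generates a factor of zero entropy. Conditioning on such a factor does not change the entropy of a finite-valued stationary process (Pinsker's formula; see [2]). So $H(\omega_1\mid W,\omega_{>1})=h$, and the chain rule gives $H(\omega_1^n\mid W,\omega_{>n})=nh$. Since $H(\omega_1^n)=nh+o(n)$, the first estimate follows.

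Pass to the two-sided extension, regard $\Pi$ as a point of $W^\perp\subseteq\mathbb R^d$, and put $f=H(\omega_1\mid W,\omega_{\le0},\Pi)$. Given $W$ and $\omega_1^j$, the points $\Pi$ and $\Pi\circ\tau^j$ determine each other. The chain rule and stationarity give $H(\omega_1^n\mid W,\Pi)\ge nf$. Since $\|X\|_n=O(1)$, Lemma 4.5(1) then gives
$$
H(\omega_1^n\mid W,\Pi,Y_n)\ge nf-O(1).
$$

Given $\varepsilon>0$, choose $j_0$ and a finite partition $\mathcal Q$ of $\mathbb R^d$, with boundaries null for the law of $\Pi$, such that
$$
H(\omega_1\mid W,\omega_{1-j_0}^0,\mathcal Q(\Pi))\le f+\varepsilon .
$$
The data $W,\omega_1^j,Y_n$ locate $\Pi\circ\tau^j$ to within $O(\lambda^{j-n})$. They therefore predict its $\mathcal Q$-cell with an error probability that tends to zero as $n-j\to\infty$. By Fano's inequality, $H(\omega_{j+1}\mid W,\omega_1^j,Y_n)\le f+2\varepsilon$ for all but a bounded number of $j<n$. Thus $H(\omega_1^n\mid W,Y_n)\le nf+o(n)$. Subtracting the two bounds proves the second estimate. ∎

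### 4.7. One More Direction

**Proposition 4.9.** *Let $m<d$, and let $\nu$ be an ergodic measure on $\Sigma_m$ with entropy $h>\beta$. Then $\nu(\Sigma_{m+1})=1$.*

*Proof.* We keep the notation of Section 4.6.

*Step 1: entropy in a band.* For each $n$, condition on a value of $Z$ for which the conditional entropy of $\omega_1^n$ is at least $nh-\log N$. This event depends only on $W$ and has probability at least $1/N$. So (4.5) and Lemma 4.8 remain valid. We keep this conditioning through Step 2.

Let $Y^Z$ be the sum of $\omega_1^n$ modulo $Z$, with its own grids. Since reduced words have distinct sums,
$$
H(Y^Z)\ge n(h-\kappa(Z))-o(n).
$$
By volume, a bounded subset of $\mathbb R^d/Z$ meets $O(e^{n(\chi-\chi(Z))})$ cubes of grid $n$. Lemma 4.5(1) gives $H(Y_n^Z)\le n(\chi-\chi(Z))+O(1)$. Thus Lemma 4.6 applies with $\gamma=(h-\beta)/2$, and yields $b\ge n$ with
$$
H(Y^Z_{b+2Nn})-H(Y^Z_b)\ge cn .
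$$

Put $b'=b+(2N+q)n$. Since $Z\subseteq W$, Lemma 4.5(1) gives $H(Y_b\mid W)\le H(Y_b^Z)+O(1)$. When (4.5) holds, $Y_{b'}$ locates $Y^Z$ to within $O(1)$ at level $b+2Nn$. For the other $W$ we use the trivial entropy bound $n\log|U|$. Hence $H(Y^Z_{b+2Nn}\mid W,Y_{b'})=o(n)$. Together with $I(\omega_1^n;W)=o(n)$, this gives
$$
H(Y_{b'}\mid W,Y_b)\ge cn-o(n).
$$
The left side is a sum of $(2N+q)n$ bounded increments. So for some constant $c'>0$, at least $c'n$ levels $j>n$ satisfy
$$
H(Y_j\mid W,Y_{j-1})\ge c'. \tag{4.6}
$$

*Step 2: an almost invariant translation.* Fix positive integers $r$ and $L$. By the chain rule and Lemma 4.8,
$$
\sum_{j>n}\big[I(Y_{j+r};X\mid W,Y_{j-1})+I(Y_{j+r};\Pi\mid W,Y_{j-1})\big]
\le(r+1)\big[I(Y;X\mid W)+I(Y;\Pi\mid W,Y_n)\big]=o(n).
$$
So there is a nonrandom level $j=j(n)>n$ that satisfies (4.6) and whose term in this sum is $o(1)$.

Let $\mathcal F$ be generated by $W$, the grids and $Y_{j-1}$. Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal F$. By (4.6) and Lemma 4.5(2),
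$$
\mathbb P\big(\delta\le\|Y-Y'\|_j\le\Lambda\sqrt d\big)\ge\delta,
$$
where $\delta>0$ does not depend on $n$, $r$ or $L$.

Let $\mu$ and $\zeta$ be the laws of $X$ and $\Pi$ given $\mathcal F$. Let $\mu_y$ and $\zeta_y$ be their laws given also that $Y_{j+r}$ is the list of cubes of $y$. Put
$$
\Delta(y)=\|\mu-\mu_y\|_{\rm TV}+\|\zeta-\zeta_y\|_{\rm TV}.
$$
Pinsker's inequality gives $\mathbb E\Delta(Y)=\mathbb E\Delta(Y')=o(1)$. For large $n$, on an $\mathcal F$-event of probability at least $\delta/2$, there are therefore values $y,y'$ such that $v=y'-y$ satisfies
$$
\delta\le\|v\|_j\le\Lambda\sqrt d,\qquad \Delta(y)+\Delta(y')\le\frac1{4L^2}. \tag{4.7}
$$

Let $\eta=\sqrt d\,\lambda^{-r}$, and write $E^\eta$ for the closed $\eta$-neighborhood of a closed set $E$ in $\|\cdot\|_j$. Under the finer conditioning, $\Pi-X$ is within $\eta$ of $y$, respectively $y'$. Hence
$$
\zeta_y(E)\le\mu_y(E^\eta-y),\qquad\mu_{y'}(E^\eta-y)\le\zeta_{y'}(E^{2\eta}+v).
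$$
With (4.7), and by symmetry, this gives
$$
\zeta(E)\le\zeta(E^{2\eta}\pm v)+\frac1{4L^2}.
$$
Start from $E=F_W$, for which $\zeta(E)=1$, and iterate in both directions. The total loss over the translates with $|i|\le L$ is at most $L(L+1)/(4L^2)\le\frac12$. So with probability at least $\delta/4$ there is a $v$ as in (4.7) such that
$$
\Pi+iv\text{ is within }2L\eta\text{ of }F_W\text{ in }\|\cdot\|_j\text{ for all integers }|i|\le L. \tag{4.8}
$$

*Step 3: a line in the limit.* For $\varepsilon>0$, let $\mathcal E_\varepsilon$ be the set of $(W,\omega)\in\Omega_m$ for which some unit vector $u\perp W$ satisfies
$$
\operatorname{dist}(\pi(\omega)+tu,F_W)\le\varepsilon\qquad\text{for all }|t|\le1/\varepsilon .
$$
These sets are closed and decrease as $\varepsilon\downarrow0$. Choose $M$, then $L$, then $r$, so that
$$
\Lambda\sqrt d\,\lambda^{-M}\le\varepsilon/2,\qquad L\delta\Lambda^{-M}\ge1/\varepsilon,\qquad 2L\eta\le\varepsilon/2 .
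$$
Take $n\ge M$ large enough for Step 2. Apply the first $j-M$ inputs of $\omega$ to the progression in (4.8). Modulo $A^{j-M}W$, its spacing becomes at most $\varepsilon/2$, and it extends at least $1/\varepsilon$ in each direction. By (4.1), its points are within $\varepsilon/2$ of $F_{A^{j-M}W}$. Thus (4.8) implies $\tau^{j-M}(W,\omega)\in\mathcal E_\varepsilon$.

Removing the conditioning on $Z$ and using invariance, we obtain $\hat\nu(\mathcal E_\varepsilon)\ge\delta/(4N)$ for every $\varepsilon$. The intersection of these sets therefore has positive measure. At each of its points, compactness gives a unit vector $u\perp W$ with $\pi(\omega)+W+\mathbb Ru\subseteq F$. Hence $\nu(\Sigma_{m+1})>0$, and ergodicity gives $\nu(\Sigma_{m+1})=1$. ∎

### 4.8. Proofs of Theorems

*Proof of Theorem 3.1.* Use the alphabet of Section 3.3. It contains $0$, and Proposition 4.2 gives $0\in\operatorname{int}V$.

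Let $K$ contain the set $\{|z|\le\eta,\ |y|\le\eta\}$, and choose $n_0\ge1$ with $101\cdot10^{-3n_0}\le\eta$. For large $T$, choose $k\ge k_0$ with
$$
n_0+2\rho^k\le T<n_0+2\rho^{k+1}.
$$
Take $z_0$ from Proposition 4.3, with sign $(-1)^k$ and $M=\rho^{k+2}+1$.

Suppose one word of length $T$ keeps both $(z_0,y)$ and $(z_0,y')$ in $V$. Extend it to a bounded trajectory for each of the two states. Both extensions use the gate letter, with correction $0$, at all times in $[n_0+2\rho^k,\,n_0+\rho^{k+2})$. Their inputs therefore agree before time $n_0+\rho^{k+2}$, and so
$$
\big(0,\;A_Z^{\,n_0+\rho^{k+2}}(y-y')\big)\in V-V .
$$
Each word thus serves a subset of $\{z_0\}\times\{|y|\le\eta\}$ whose volume in $Z$ is $O(e^{-\rho^{k+2}\chi(Z)})$. Consequently
$$
\liminf_{T\to\infty}\frac1T\log r^*_{\rm inv}(T,K,V)\ge\frac\rho2\,\chi(Z).
$$
Since $\chi(Z)>0$, we may choose $\rho$ so that the right side is at least $R_0$. The remaining assertions follow from (2.2). ∎

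*Proof of Theorem 3.2.* Suppose $h_{\rm top}(\Sigma_0)>\beta$. The variational principle gives an ergodic measure on $\Sigma_0$ with entropy greater than $\beta$. Applying Proposition 4.9 $d$ times shows that it is carried by $\Sigma_d=\emptyset$, which is impossible. So $h_{\rm top}(\Sigma_0)\le\beta$.

Taking $Z=0$ shows that $\beta\ge\chi$. Proposition 4.4 now gives $h^*_{\rm inv}(V,V)\le\beta$. The theorem follows from (2.2) and $h^*_{\rm inv}(K,V)\le h^*_{\rm inv}(V,V)$. ∎

*Proof of Theorem 3.3.* (1) In the two listed cases, no power of $A$ has a proper nonzero periodic subspace. Theorem 3.2 then gives (2.4).

In every other case, some power of $A$ has a proper nonzero invariant subspace. For $d\ge3$, take an invariant line or plane. For $d=2$, some power has a real eigenvalue. A further power satisfies (3.1), and Theorem 3.1 applies.

(2) Suppose $\kappa(Z)>0$ for a proper subspace with $A^NZ=Z$. Then $Z$ contains the difference of two distinct sums of some length $n$. Multiplying by $A^n$, we find $v_0,\dots,v_{n-1}\in U-U$, not all zero, such that $x=\sum_iA^iv_i$ lies in a proper $A^N$-invariant subspace. Hence
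$$
\det\big[x,A^Nx,\dots,A^{(d-1)N}x\big]=0 .
$$
There are countably many such equations, and each is polynomial in $A$.

None of them holds identically. Let $v_i$ be the first nonzero coefficient. Take $A_0$ diagonal, with distinct positive eigenvalues, in a basis in which $v_i$ has no zero coordinate. For $A=tA_0$, the coefficient of the lowest power of $t$ is a nonzero multiple of a Vandermonde determinant.

Outside these algebraic sets, $\kappa(Z)=0$ for every proper periodic $Z$, and Theorem 3.2 applies. ∎

## 5. Discussion

### 5.1. Methodological Difference

The use of a frozen instruction to separate exact from approximate invariance comes from Yao [16]. There the instruction belongs to the initial state, and a target is built to enforce it. Here it belongs to the alphabet, and boundedness alone enforces it. The additional difficulty is to make a full neighborhood viable without giving the expensive states a cheap route. The detour does this by accepting the other states, much as a nondeterministic automaton accepts invalid computations by guessing an error.

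The proof of Theorem 3.2 belongs to the line of entropy arguments for overlapping sums begun by Hochman [4]. Jordan and Rapaport [5] treated ergodic measures on the line under exponential separation. For self-similar measures on the line, the separation hypothesis was removed in [10] and by Kittle and Kogler [8]. Rapaport [12] treated diagonal self-affine systems. Averaging over grid translations and decomposing into pairs appear in Varjú [14] and in [10].

The results of [8, 10, 12] concern independent digits. Boundary words need not be independent, and our matrix may have rotations and Jordan blocks. We therefore proved the required statement directly, without invoking these dimension theorems.

### 5.2. Data-rate Interpretation

Let $Q$ be any compact neighborhood of $V$. The argument for (2.2) gives $h^*_{\rm inv}(K,Q)=\chi$ for every solid $K$. Yet a controller that keeps the state in $Q$ forever must keep it in $V$. So in Theorem 3.1, the finite-horizon count for an arbitrarily large target underestimates the channel rate by an arbitrarily large factor. Enlarging the target does not remove the excess.

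### 5.3. Scope

Stable modes can be added without changing the conclusions about $R(K)$. If $A$ has no eigenvalue on the unit circle, the stable component is bounded under all inputs from $U$, and our bounds apply to the unstable component.

The counterexample uses strong expansion on a quotient, inputs in all coordinates, and the absence of noise. We do not claim it for every reducible matrix without passing to a power, or for single-input plants. The bound $\beta$ is not claimed to be attained when it exceeds $\chi$. The positive results require an initial set with interior.

## 6. Conclusion

For an expanding linear plant with a prescribed finite alphabet, the matrix alone does not determine the rate needed to keep a ball of viable states bounded. An excess over volume expansion requires exact coincidences of input sums modulo a proper periodic subspace. It is therefore impossible in dimension one and exceptional in every dimension, but from dimension two onward it can be arbitrarily large. It remains open to find an exact formula for the excess, and to decide how much expansion it requires.
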